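# Two-Dimensional Vector Bin Packing: Below 7/6 in Polynomial Time, and 5/4 + ε in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-dimensional vector bin packing, n vectors from [0,1]² must be split into as few bins as possible, each with sum at most (1,1). Bansal, Eliáš and Khan stated an asymptotic ratio of 1.405 + ε, and Kulik, Mnich and Shachnai obtained 4/3 + ε with a randomized algorithm. We improve both the ratio and the running time. We give a deterministic polynomial-time algorithm with asymptotic ratio 7/6 − 10⁻¹². For every fixed ε > 0 we also obtain asymptotic ratio 5/4 + ε in deterministic time O(n² log² n). For polynomially bounded inputs, a recent 3SUM algorithm lets us reach 4/3 + ε in randomized time O(n^1.961). If the average-case 4-SUM conjecture holds, then the exponent 2 is optimal for ratio 5/4 + ε, and 4/3 is the threshold for truly subquadratic time on polynomially bounded inputs.

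## 1 Introduction

An instance I of two-dimensional vector bin packing (2-VP) consists of n *items*, each a vector in [0,1]². A set of items is *feasible* if its sum is at most 1 in both coordinates. The task is to partition I into the least number Opt(I) of feasible sets, called *bins*. This models the placement of jobs on servers with two resources. An algorithm has *asymptotic ratio* ρ if it uses at most ρ·Opt(I) + o(Opt(I)) bins.

**Previous Results.** One-dimensional bin packing has an asymptotic approximation scheme [10], which gives ratio 2 + ε for 2-VP. Bansal, Caprara and Sviridenko [3] reached 1 + ln 2 + ε. Bansal, Eliáš and Khan [4] combined rounding with matching to get 3/2 + ε, and their main theorem states the ratio 1 + ln 1.5 + ε ≈ 1.405 + ε. Kulik, Mnich and Shachnai [12] reported a flaw in the analysis of the latter bound. They gave a randomized algorithm with ratio 4/3 + ε, which is the best published guarantee we know of. Ratios below 600/599 are NP-hard [17].

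**Our Results and Techniques.** Our first result concerns the ratio.

**Theorem 1.1.** *A deterministic polynomial-time algorithm packs every 2-VP instance into at most (7/6 − 10⁻¹²)·Opt(I) + O(1) bins.*

The margin is tiny and the polynomial has very high degree. We include the margin because 7/6 is the value given by the Hurkens–Schrijver bound [11] for swaps of constant size, and passing it takes a separate argument.

Our other results concern the running time. Arithmetic on input numbers has unit cost, and hidden constants in running times depend on ε. An instance is *polynomially bounded* if all its coordinates are multiples of 1/W for an integer W ≤ n^O(1).

**Theorem 1.2.** *For every fixed ε > 0, a deterministic algorithm running in time O(n² log² n) packs every 2-VP instance into at most (5/4 + ε)·Opt(I) + O_ε(1) bins.*

**Theorem 1.3.** *For every fixed ε > 0, a randomized algorithm running in time O(n^1.961) packs every polynomially bounded 2-VP instance into at most (4/3 + ε)·Opt(I) + O_ε(1) bins with high probability.*

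Theorem 1.3 uses the 3SUM algorithm of the preprint [20].

In *average-case k-SUM* we receive k lists of N independent uniform elements of ℤ_M, where M = Θ(N^k). We must pick one element from each list so that the sum is zero.

**Theorem 1.4.** *Fix k ≥ 3 and ρ < k/(k−1). Suppose an algorithm runs in time T(n) and, with probability at least 1/2, achieves asymptotic ratio ρ on polynomially bounded 2-VP instances. Then average-case k-SUM can be solved with probability Ω(1) in time T(kN) + O(N).*

The average-case k-SUM conjecture asserts that time N^(⌈k/2⌉−o(1)) is necessary; see [9]. It has been refuted for odd k [1, 7], and to our knowledge it is open for k = 4. If it holds for k = 4, every ratio below 4/3 needs time n^(2−o(1)). In that case the exponent in Theorem 1.2 is optimal, and no O(n^(2−δ))-time algorithm improves on the 4/3 of Theorem 1.3. Bringmann, Kulik and Węgrzycki [6] established a related connection between k-SUM and vector knapsack.

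We build on two earlier observations. Bins with slack in one coordinate can be handled by rounding [4], and a bin gains such slack when it loses a large item [12]. We express these facts as constraints on item *prices*, and use local search to select the bins that cannot be rounded.

**Organization of the paper.** Section 2 collects tools and Section 3 explains the approach. Section 4 introduces the prices. Section 5 proves Theorems 1.2 and 1.3, Section 6 proves Theorem 1.1, and Section 7 proves Theorem 1.4.

## 2 Preliminaries

Fix a small ε > 0 with 1/ε an integer, and put ξ = ε² and m = Opt(I). In bounds on the number of bins, O(·) hides absolute constants and O_ε(·) hides constants that depend on ε. A *matching* is a family of pairwise disjoint sets. We write x₊ = max(x,0), and x(S) for the sum of a function x over S.

**Set packing.** We use the following form of Cygan's result.

**Theorem 2.1** ([8, Theorem 3.6 and Lemma 3.11]). *Fix k ≥ 3 and δ > 0. Let A be a matching in a family of k-subsets of an n-element set. If the family contains a matching of size more than ((k+1)/3 + δ)|A|, then in polynomial time one can find a matching larger than A that has only O(log n) sets outside A.*

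**Colorings.** The following is a special case of almost independent sample spaces.

**Theorem 2.2** ([15]). *In time n·polylog n one can construct O(log n) colorings of n objects with 16 colors, such that any 12 objects receive any prescribed colors in a constant fraction of the colorings.*

**3SUM.**

**Theorem 2.3** ([20]). *3SUM on n polynomially bounded integers can be solved in randomized time O(n^1.921).*

**Small items.** Call an item v *small* if ‖v‖∞ ≤ ε. We eliminate small items by shifting and an assignment LP, as in [4, 10].

**Lemma 2.4.** *In time O(n log n) we can put some small items into one bin and glue the others into groups, so that the resulting instance has no small items and has optimum at most (1 + O(ε))m + 1.*

*Proof.* Zero vectors go into the extra bin. Consider the other small items with v₁ ≥ v₂; the remaining ones are treated symmetrically. Sort them by increasing v₂/v₁, and lay them out consecutively on a line as intervals of length v₁. Cut the sequence into groups of length in (ε, 2ε], where the last group may be shorter. The groups that meet the final stretch of length 2ε go into the extra bin.

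Shift the interval of every other group to the right by 2ε. Assign the group fractionally to the optimal bins of the items it now overlaps, in proportion to the overlap. These items have ratio v₂/v₁ at least that of the group, so no load increases.

A basic solution of this assignment LP splits at most 2m groups, since there are 2m capacity constraints. The split groups fit into O(εm) + 1 new bins. ∎

In Sections 4–6 we assume that there are no small items. A feasible set then has fewer than 2/ε items, so **ξn ≤ 2εm**. We also assume that n exceeds a suitable constant depending on ε, as otherwise every item can have its own bin.

## 3 Overview and Roadmap

Suppose first that each optimal bin has k nearly equal items, of which any k − 1 fit together. If we find αm disjoint feasible k-sets and pack the other items k − 1 to a bin, the ratio is 1 + (1−α)/(k−1). Swaps of constant size give α close to 2/k [11]. The ratio is then at most about 7/6, and the worst cases are k = 3 and k = 4. For ratio 5/4, very simple swaps on sets of at most four items are enough, and these can be found quickly.

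In general the cost of the leftover items is a convex function of how many items of each class remain. Its gradient gives the prices (Section 4), and we run local search against them.

Swaps of logarithmic size raise α to about 3/(k+1) [8]. However, they control only the number of chosen sets, and they may leave items that pack badly. We therefore impose a quota on each pattern of sets. We start with loose quotas, under which Theorem 2.1 still helps, and tighten them gradually. We show that a constant fraction of the advantage over 2/k survives (Section 6.3).

## 4 Packing the Leftover Items

**4.1 Classes and prices.** Divide [0,1]² into square *cells* of side ε²/2. In a cell with n_c items, sort the items by each coordinate, and cut each of the two orders into *blocks* of ⌈ξn_c⌉ consecutive items (the last may be shorter). Two items have the same *class* if they share their cell and both blocks. There are Γ = O_ε(1) classes.

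The *pattern* of a set is the multiset of its classes. A pattern with at most 2/ε members is *easy in coordinate i* if both of the following hold:

- in coordinate i, the minima of its classes sum to at most 1;
- in the other coordinate, the maxima over the items of the corresponding cells sum to at most 1.

Let Y be the polytope of nonnegative prices on classes under which every easy pattern costs at most 1. An item v inherits the price y_v of its class.

**Lemma 4.1.** *Any U ⊆ I can be packed into max_{y∈Y} y(U) + O(εm) + O_ε(1) bins in time O(n log n).*

*Proof.* By duality, the maximum is the value of the constant-size LP that covers the class counts of U by easy patterns. Round up a basic optimal solution, which adds at most Γ bins. Place every item in a slot of its class, and label each bin with a coordinate in which its pattern is easy.

Fix a cell and a coordinate i. List the items of the cell that lie in bins labeled i, in the cell's order for coordinate i. Move each item to the slot of the item ⌈ξn_c⌉ places later. That slot's class lies in a later block, so the moved item is at most the class minimum in coordinate i. It is at most the cell maximum in the other coordinate. Hence all bins become feasible.

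The last ⌈ξn_c⌉ items of each list get their own bins. There are at most 2ξn + O_ε(1) such items. ∎

For y ∈ Y put **w(S) = y(S) − 1**.

**Lemma 4.2.** *All prices lie in [0,1]. If S is feasible, |S| ≥ 2 and v ∈ S, then*

w(S) ≤ y_v ≤ 1 − (|S|−2)·w(S) and w(S) ≤ 1/(|S|−1).

*Proof.* Singletons are easy, so prices are at most 1. The item v exceeds ε in some coordinate. Rounding the items of S∖{v} up to their cell maxima adds at most (2/ε)(ε²/2) = ε there. So S∖{v} is easy in the other coordinate, which gives y_v ≥ w(S). The other two bounds follow by summing this inequality over S∖{v} and over S. ∎

**4.2 The potential.** Let A be a matching of feasible sets, and let U be the set of items it leaves uncovered. Each set S has a *nominal cost* K_S ∈ [1,2] that depends only on |S|. Using quadratic smoothing [16] with σ = ξn/Γ, define

Φ(A) = Σ_{f∈A} K_f + max_{y∈Y} ( y(U) − σ‖y‖²/2 ),

where the Euclidean norm is taken over classes. Then 0 ≤ Φ ≤ 3n. We call the maximizer y *the prices of A*. It is found by a quadratic program of constant size. Put **φ(S) = y(S) − K_S**.

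**Lemma 4.3.** *Let y be the prices of A.*

*(a) A can be completed to a packing of I with |A| + y(U) + O(εm) + O_ε(1) bins in time O(n log n).*

*(b) If at most p items are covered by exactly one of A and A′, then Φ(A′) ≤ Φ(A) − (φ(A′) − φ(A)) + p²/(2σ).*

*Proof.* The smoothing term is at most ξn/2, so (a) follows from Lemma 4.1.

For (b), let h and h + z be the class counts of the uncovered items under A and A′. Optimality of y gives (h − σy)·(y′ − y) ≤ 0 for all y′ ∈ Y. Hence

y′·(h+z) − σ‖y′‖²/2 ≤ y·h − σ‖y‖²/2 + y·z + (y′−y)·z − σ‖y′−y‖²/2.

The last two terms sum to at most ‖z‖²/(2σ) ≤ p²/(2σ). ∎

## 5 Fast Local Search

Let k ∈ {3,4} and K_S = 5/4. In this section all chosen sets are feasible and have between 2 and k items. We show how to reach ratio 1 + 1/k + O(ε).

**5.1 Moves.** A set f ∈ A is *heavy* if it is a pair with φ(f) > 1/4 or a triple with φ(f) > 1/8. Put β_f = 1/4 and β_f = 1/8 in these two cases. Any other set of A is *light* and has β_f = φ(f)₊.

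An item is *free* if it lies in no heavy set. Its *toll* is β_f if it lies in a light set f, and 0 if it is uncovered. Let val(S) be φ(S) minus the tolls of the free items of S. A *leg at a* is a feasible set consisting of one item a of a heavy set and some free items.

There are four types of move.

| Type | Action | Gain |
|---|---|---|
| M0 | Delete a set f | −φ(f) |
| M1 | Insert a set S of free items | val(S) |
| M2 | Replace a heavy set f by disjoint legs at its items | Σ val(leg) − φ(f) |
| M3 | Replace heavy pairs f = {a,b} and f′ = {c,d} by the feasible pair {a,c} and disjoint legs, at most one at b and one at d | φ({a,c}) + Σ val(leg) − φ(f) − φ(f′) |

Light sets that meet an inserted set are deleted as well. The *support* of a move is the union of the sets named in its row, and it has at most 12 items. Applying moves with disjoint supports raises φ(A) by at least their total gain.

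Call A *stable* if there are fewer than ξn moves in every family of moves with disjoint supports and gains above ξ.

**5.2 Analysis of stable matchings.**

**Lemma 5.1.** *If A is stable, then |A| + y(U) ≤ (1 + 1/k)m + O(ξn).*

*Proof.* Let B consist of the optimal bins e with |e| ≤ k and φ(e) > 0. We show that

φ(B) ≤ w(A) + O(ξn).  (1)

This suffices, because |A| + y(U) = y(I) − w(A). Indeed, each e ∈ B has y(e) − φ(e) = 5/4, and every other optimal bin has y(e) ≤ 1 + 1/k by Lemma 4.2.

Assume first that no move has positive gain. Each f ∈ A has a budget w(f) = φ(f) + 1/4, and φ(f) ≥ 0 by M0. We distribute the budgets to items so that each e ∈ B collects φ(e).

Initially f pays β_f to each of its items. A light pair, triple or quadruple can afford this, since its φ is at most 1/4, 1/8 or 1/12 respectively. A heavy set has φ(f) − β_f left over. Now consider e ∈ B.

*Case 1: all items of e are free.* By M1, e has collected at least φ(e).

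*Case 2: exactly one item of e lies in a heavy set f.* Then e is a leg. Call it *needy* if its shortfall val(e) − β_f is positive. By M2 the needy legs at the items of f have total value at most φ(f). Hence f can pay all their shortfalls.

*Case 3: at least two items of e lie in heavy sets.* Then e has collected at least 1/4, which is enough unless e is a pair. An item of a heavy triple has price below 5/8 by Lemma 4.2. So a pair with two such items has φ(e) < 0. A pair with one such item has φ(e) < 3/8 and collects 1/8 + 1/4. If both items lie in heavy pairs, e collects 1/2.

What remains are pairs e = {a,c} with both items in heavy pairs and φ(e) > 1/2. Call them *links*. Both items of a link have price above 3/4. We revise the payments of each heavy pair f = {a,b} in which a belongs to a link.

- If b also belongs to a link, f pays y_a − 1/2 to a and y_b − 1/2 to b.
- Otherwise f pays b as before and gives the rest of its budget to a. Let x_b be the value of the needy leg at b, or 0 if there is none. Then a receives φ(f) + 1/4 − max(1/4, x_b) ≥ φ(f) − x_b.

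Under both rules a receives at least 1/4, since x_b ≤ φ(f) and φ(f) > 1/4.

If one item of a link, say c, is paid by the first rule, the link collects at least y_c − 1/4 ≥ φ(e). Otherwise its items lie in distinct heavy pairs f = {a,b} and f′ = {c,d}. Then M3 gives φ(e) ≤ (φ(f) − x_b) + (φ(f′) − x_d), so the link is paid. This proves (1) with no error term.

In general, each appeal to a move is off by at most the positive part of its gain, which is O(1). We appealed to O(n) moves, each O(1) times, and every item lies in O(1) of their supports. By stability, only O(ξn) of these moves have gain above ξ. The total error is therefore O(ξn). ∎

**5.3 Finding many moves.** An *oracle call* takes at most k disjoint lists of items. It returns an inclusion-maximal matching of feasible sets that have one item from each list.

**Lemma 5.2.** *There is a constant c = c(ε) > 0 with the following property. If A is not stable, then O(log n) oracle calls and n·polylog n further time suffice to find cn moves with disjoint supports and gains above ξ.*

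The proof adapts color coding [2] and McGregor's search for augmenting paths [14].

*Proof.* Order the items of every set of A. The *kind* of an item records its class and, if it is covered, its position in its set and the sequence of classes of that set. The *shape* of a move records its type and the kind of the item in each of its at most 12 roles. There are O_ε(1) shapes, and the shape determines the gain.

Try every shape of gain above ξ and every coloring from Theorem 2.2. Allow in role i only items of the prescribed kind and of color i. Since A is not stable, some trial admits c₀n moves with disjoint supports, for a constant c₀ = c₀(ε) > 0. Put γ = c₀/72.

A move consists of a *core* and at most three legs. A *j-move* is a core together with its first j legs. We define a procedure Find_j(L) that returns disjoint j-moves within an item set L.

Find₀ returns a maximal family of disjoint cores. This is immediate for M0 and M2, and it takes one oracle call for M1 and M3. For j ≥ 1, Find_j repeats the following on its own copy of L.

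1. Let F = Find_{j−1}(L). If |F| ≤ γn, stop.
2. With one oracle call, find a maximal matching of j-th legs within L for the members of F.
3. Output the members that received a leg, together with their legs, and remove these items from L. For each other member of F, remove from L the item at which its j-th leg would attach.

Each complete iteration removes more than γn items, so Find₃ makes O(γ⁻³) oracle calls.

We claim that there is a set Z_j of at most 12jγn items such that every j-move in the original L meets the output or Z_j. For j = 0 this is maximality. For j ≥ 1, note that items eligible for the free roles of the j-th leg leave L only by being output. So maximality in step 2 shows that every j-move through a discarded attachment item meets the output. A j-move that avoids the output therefore lies in the final L. By induction it meets the final F or the corresponding set Z_{j−1}, which proves the claim.

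In the successful trial the output thus contains at least (c₀n − 36γn)/12 = c₀n/24 moves. ∎

**Lemma 5.3.** *An oracle call takes deterministic time O(n² log n). With at most three lists and polynomially bounded input, it takes randomized time n^1.9605·polylog n, with high probability of success.*

*Proof.* Split the lists into two groups of at most two, and form all tuples with one item from each list of a group. Sort the tuples of the second group by first coordinate, and store them in a tree that supports deletions and prefix minima of the second coordinate. For each tuple of the first group whose items are unused, query for a stored tuple that fits with it. If the answer contains a used item, delete it and repeat the query. Otherwise output the union. This takes O(n² log n) time, and O(n log n) time for at most two lists.

For three lists we turn the inequalities into equations, as in [18]. Scale the coordinates by W. For coordinate values a, b, c put s = W − a − b − c and

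d_j = ⌊W/2^j⌋ − ⌊a/2^j⌋ − ⌊b/2^j⌋ − ⌊c/2^j⌋.

Then d_j − 3 < s/2^j < d_j + 1. Hence s ≥ 0 if and only if d₀ ∈ {0,…,3} or d_j ∈ {4,…,10} for some j ≤ log₂W. (For s ≥ 4, choose j with 4 ≤ s/2^j < 8.) Feasibility is thus a disjunction of O(log² n) pairs of equations. Each pair is one 3SUM equation on polynomially bounded integers. We process these equations in turn, each time computing a maximal matching of solutions among the unused items.

For one equation we use the standard self-reduction of 3SUM. Merge equal values, sort each list, and cut it into O(√n) runs of O(√n) values. A triple of runs is relevant if its range of sums contains zero. Each diagonal {(i+t, j+t, l+t)} of run indices contains at most one relevant triple, which binary search finds. So there are O(n) relevant triples.

In each relevant triple, repeatedly find a solution, output it, and delete exhausted values. This takes O(n) searches in total. Each search reduces to polylog n calls of Theorem 2.3 on O(√n) numbers, by halving and repetition. ∎

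**5.4 Algorithm.**

> **Algorithm 1**
> 1. Apply Lemma 2.4, compute the classes, and set A = ∅.
> 2. Compute the prices of A and run the search of Lemma 5.2.
> 3. If it finds at least cn moves, apply ⌊c′n⌋ of them and return to step 2.
> 4. Complete A by Lemma 4.3(a).

*Proof of Theorems 1.2 and 1.3.* One move changes the coverage of at most 48 items. By Lemma 4.3(b), applying p moves lowers Φ by at least pξ − (48p)²/(2σ). Since σ = Ω_ε(n), a small enough constant c′ = c′(ε) ≤ c makes this Ω_ε(n). So there are O_ε(1) rounds and O(log n) oracle calls.

The final matching is stable. By Lemmas 5.1 and 4.3(a), the algorithm uses (1 + 1/k + O(ε))m + O_ε(1) bins. Take k = 4 for Theorem 1.2 and k = 3 for Theorem 1.3, apply Lemma 5.3, and rescale ε. ∎

## 6 Improved Approximation using Quotas

**6.1 A certificate of local optimality.** Let A and B be matchings, and call an item *shared* if both cover it. For X ⊆ B, let N(X) consist of the sets of A that meet a set of X.

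The next lemma uses computation trees, familiar from belief propagation [5]. Wang, Yu and Yu [19] recently used such trees to analyze local search for weighted 3-set packing.

**Lemma 6.1.** *Let A and B be matchings of sets of size at most k on n items, with weights φ in [0,1]. Put t = k^(2/ξ+2). Suppose that φ(X) ≤ φ(N(X)) + ξ for all X ⊆ B with |X| ≤ t. Then there are nonnegative numbers g_v (zero unless v is shared), s_f for f ∈ A, and δ_e for e ∈ B, such that Σ_e δ_e ≤ 2ξn and*

g(f) + s_f = φ(f),  φ(e) ≤ g(e) + δ_e + s₂ + … + s_j.

*Here s₁ ≥ … ≥ s_j lists, for each of the j shared items of e, the value s_f of the set f that contains it.*

*Proof.* For a shared item v, let e_v ∈ B and f_v ∈ A contain it. Set g⁰ = 0 and

g_v^(i+1) = ( φ(e_v) − ξ − Σ_u [φ(f_u) − g^i(f_u∖{u})] )₊,

where u ranges over the other shared items of e_v. By induction, these values are nondecreasing in i.

We claim that g^i(f) ≤ φ(f) for i ≤ 1/ξ + 1. Unroll the recursion and omit the branches of value zero. This expresses g^i(f) − φ(f) as the weight of a tree of copies of sets. A copy of e ∈ B weighs φ(e) − ξ, and a copy of f′ ∈ A weighs −φ(f′). The tree has at most t copies of sets of B.

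Every copy of e_v is adjacent through v to a copy of f_v, and distinct copies of e_v use distinct copies of f_v. So f_v has at least as many copies as e_v. Let X_l consist of the sets of B with at least l copies. The weight of the tree is then at most Σ_l (φ(X_l) − ξ|X_l| − φ(N(X_l))) ≤ 0, which proves the claim.

The total of g^i is therefore at most n. So for some i ≤ 1/ξ it grows by at most ξn in the next step. Take g = g^i and s_f = φ(f) − g(f). The bracket in the recursion then equals s_{f_u} + g_u.

For e ∈ B, apply the recursion at an item v that attains s₁, and set δ_e = ξ + g_v^(i+1) − g_v^i. If e has no shared item, then φ(e) ≤ ξ and we set δ_e = ξ. ∎

**6.2 Swaps of constant size.** Let K_S = 1 + θ_S, where θ_S = 0.159 for triples and θ_S = 0.16 for all other sets. Thus φ(S) = w(S) − θ_S. By Lemma 4.2, a feasible set with φ(S) > 0 has at most 7 items.

A *swap* inserts at most t feasible sets of size at most 7 and deletes at most 7t sets, where t comes from Lemma 6.1. Starting from A = ∅, apply swaps as long as one lowers Φ by at least ξ/2. This takes polynomial time. Let y be the final prices. By Lemma 4.3(b), and since n is large, no swap raises φ(A) by more than ξ.

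Fix an optimal packing. Call one of its bins *critical* if it is a triple with all prices above 0.4, or a quadruple with all prices at most 0.4. Let m₀ be the number of noncritical bins.

**Lemma 6.2.** *|A| + y(U) ≤ 7m/6 − 10⁻⁴m₀ + 2ξn.*

*Proof.* Keep y fixed, and drop from A the sets with φ(f) < 0. They have φ(f) ≥ −ξ and hence y(f) ≥ 1, so |A| + y(U) does not decrease. The hypothesis of Lemma 6.1 holds for the remaining A and the family B of optimal bins with φ(e) > 0. Apply that lemma.

*Rebates.* For v ∈ f ∈ A put q_v = y_v − g_v and ω_f = s_f + θ_f = w(f) − g(f). Then q(f) = 1 + ω_f, and q_v ≥ ω_f by Lemma 4.2. In particular, ω_f > 1/3 forces |f| ≤ 3. With χ(x) = x/(1+x), define the rebate r_v as follows.

- If ω_f > 1/3, then r_v = ω_f/|f|.
- If f is a triple with 0.32 ≤ ω_f ≤ 1/3, then r_v is the point of [0.09, 1/9] nearest to q_v χ(ω_f).
- Otherwise r_v = q_v χ(ω_f).

In every case r(f) ≤ ω_f. For the second rule, note that if some value is raised, the sum is at most 0.09 + 2/9 < 0.32. Hence q(f) − r(f) ≥ 1. We will also use

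r_v ≥ min(1/9, q_v χ(ω_f)), and r_v ≥ 0.09 if f is a triple with ω_f ≥ 0.32.  (2)

It follows that |A| + y(U) ≤ Σ_e (y(e) − g(e) − r(e)), where e ranges over all optimal bins. A bin outside B contributes at most 1.16. For e ∈ B put

Δ = w(e) − g(e) − δ_e and ℓ = Δ − r(e).

It suffices to show that ℓ ≤ 1/6, and that ℓ ≤ 1/6 − 10⁻⁴ unless e is critical.

Index the shared items of e as in Lemma 6.1, with corresponding f_i, q_i, ω_i and r_i. We have

q_i ≥ Δ, w(e) ≥ Δ, and Δ ≤ θ_e + s₂ + … + s_j.

We may assume Δ > 0.16, so j ≥ 2. For a triple e it is enough to show ℓ ≤ Δ/3. Indeed Δ ≤ 1/2, and if Δ > 0.4 then e is critical by Lemma 4.2.

*Case 1: j ≥ 3 and Δ ≤ 4/9.* Each rule gives r_i ≥ 3Δω_i/4. If j = 3, then Σω_i ≥ 1.5(Δ − 0.16) + 3·0.159 = 1.5Δ + 0.237. If j ≥ 4, then Σω_i ≥ Δ − 0.16 + 4·0.159, which is larger. Thus ℓ ≤ Δ(0.823 − 1.125Δ) < 0.151.

*Case 2: j ≥ 3 and Δ > 4/9.* Then e is a triple, and each rule gives r_i ≥ ω_i/3. If s₃ ≤ 0.159, then Σs_i ≥ 2(Δ − 0.159) − s₃, so Σω_i ≥ 2Δ. Otherwise every ω_i exceeds 0.318, and (2) gives r_i ≥ min(1/9, 0.24Δ) ≥ 2Δ/9. In both cases ℓ ≤ Δ/3.

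From now on j = 2, so that

ω_i ≥ Δ + θ_{f_i} − θ_e ≥ Δ − 0.001.

Let H(x) = x − 2xχ(x). On [0,1/3] its derivative is at least 1/8, and H(1/3) = 1/6.

*Case 3: Δ ≤ 0.321.* By (2), r_i ≥ Δχ(Δ) − 0.001Δ. Hence ℓ ≤ H(0.321) + 0.002·0.321 < 0.166.

In the remaining cases Δ > 0.321. If f_i is a triple, then r_i ≥ 0.09. Otherwise ω_i ≥ Δ. In particular, when Δ ≤ 1/3 we have r_i ≥ Δχ(Δ) for both i, and so ℓ ≤ H(Δ).

*Case 4: |e| ≥ 4.* Then e is a quadruple, Δ ≤ 1/3, and all its prices are at most 1 − 2Δ < 0.4. So e is critical and ℓ ≤ H(Δ) ≤ 1/6.

*Case 5: e is a triple.* Here ω_i ≥ Δ, and ω_i ≥ Δ + 0.001 unless f_i is a triple.

- If Δ ≤ 1/3 − 0.001, then ℓ ≤ H(Δ) ≤ 1/6 − 0.001/8.
- If 1/3 − 0.001 < Δ ≤ 1/3, each f_i is a triple or has ω_i > 1/3. So ℓ ≤ 1/3 − 2·0.09 < 0.16.
- If Δ > 1/3, the first rule gives r_i ≥ Δ/3, and so ℓ ≤ Δ/3.

*Case 6: e is a pair.* Then q₁ + q₂ ≥ 1 + Δ.

Suppose Δ ≤ 0.334. One q_i exceeds 0.66, so its rebate is at least 1/9. The other rebate is at least 0.321·χ(0.32) > 0.077. Hence ℓ < 0.15.

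Suppose Δ > 0.334. If f_i is a triple, then q_i ≤ 1 − ω_i ≤ 1.001 − Δ, so f₁ and f₂ are not both triples. If f_i is not a triple, it is a pair and r_i ≥ Δ/2. Two pairs give ℓ ≤ 0. A pair and a triple give Δ ≤ 0.501 and ℓ ≤ Δ/2 − 0.09 < 0.161. ∎

**6.3 Set packing with quotas.**

**Lemma 6.3.** *Let k ∈ {3,4}. Consider a family of k-subsets of n items, colored with C = O_ε(1) colors. Suppose we are given numbers b_τ such that some matching B has exactly b_τ sets of each color τ. Then in polynomial time we can find a matching with at most b_τ sets of each color τ and with size at least (2/k + 4·10⁻⁷)|B| − O(ξn).*

*Proof.* Let a_τ count the sets of color τ in the current matching A. For λ ≥ 1 put V_λ(A) = Σ_τ min(a_τ, λb_τ). It suffices to make V₁(A) large and then discard the excess sets.

*Loose quotas.* Start from A = ∅. Repeatedly apply Theorem 2.1, with δ = 10⁻⁴, to the family consisting of A and all sets whose color satisfies a_τ ≤ 12b_τ. At the end, every color has a_τ ≤ 12b_τ + O(log n). The excluded colors contain at most |A|/12 sets of B, so

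|B| − |A|/12 ≤ ((k+1)/3 + δ)|A|.

For both values of k, and n large, this gives

V₁₂(A) ≥ (2/k + 0.039)|B| − ξn.  (3)

*Tightening.* Put σ′ = ξn/C. Let ψ(x) = x for x ≤ 0, and let ψ′(x) = (1 − x/σ′)₊ for x ≥ 0. Define

Ṽ_λ(A) = Σ_τ ( λb_τ + ψ(a_τ − λb_τ) ).

Then 0 ≤ Ṽ_λ − V_λ ≤ ξn. Lower λ from 12 to 1 in steps of 1/n. Before each step, apply swaps (at most t insertions and kt deletions) as long as one raises Ṽ_λ by at least ξ/2. This takes polynomial time.

Consider one of the resulting local optima, and give each set of color τ the weight μ_τ = ψ′(a_τ − λb_τ) ∈ [0,1]. Since ψ′ is (1/σ′)-Lipschitz and n is large, Lemma 6.1 applies to these weights. Let Λ = ∂Ṽ_λ/∂λ = Σ_τ b_τ(1 − μ_τ). We claim that

V_λ(A) − (2/k)|B| ≥ (λ − 26/27)·Λ/2 − 3ξn.  (4)

In words, tightening the quotas is costly only when the advantage over 2/k is large.

*Proof of (4).* Put κ = (k−2)/k² ≥ 1/9. Each f ∈ A pays

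(2/k)g_v + (2/k²)s_f + κ·min(1, 7μ_f)

to each of its items v. Its total payment is P(μ_f), where P(μ) = (2/k)μ + (1 − 2/k)·min(1, 7μ).

We show that each e ∈ B collects at least R(μ_e) − δ_e, where R(μ) = (2/k)μ + min(μ, 1−μ)/9. Call a shared item *weak* if its set in A has weight below 1/7, and *strong* otherwise. Apart from its g-term, a weak item receives at least 7κμ_f ≥ (2/k)s_f + μ_f/9.

If e has no strong item, the bound follows from μ_e − δ_e ≤ g(e) + Σs_i ≤ Σμ_{f_i}.

Otherwise let e have h ≥ 1 strong items, whose s-values sum to S. Let x be the positive part of μ_e − δ_e − g(e) minus the s-values of the weak items. Then x ≤ μ_e, and Lemma 6.1 gives x ≤ (1 − 1/h)S. It suffices to check that

(2/k²)S + hκ ≥ (2/k)x + (1−x)/9.

This is clear for h = 1, where x = 0. For 2 ≤ h ≤ k, replace S by its lower bound hx/(h−1). The resulting inequality is linear in x and holds at x = 0. At x = 1 it reads 2h/(h−1) + h(k−2) ≥ 2k, which is true for these h and k.

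Summing over all sets gives Σa_τP(μ_τ) ≥ Σb_τR(μ_τ) − 2ξn. Now P(0) = 0 and P(1) = 1. Also, μ_τ > 0 implies a_τ < λb_τ + σ′, and μ_τ < 1 implies a_τ > λb_τ. Hence

Σa_τP(μ_τ) ≤ V_λ(A) − λΣb_τ(1 − P(μ_τ)) + ξn.

Inequality (4) now follows from 1 − P(μ) ≥ (1−μ)/2 and

1 − P(μ) + R(μ) − 2/k = (1 − 2/k)(1 − 7μ)₊ + min(μ, 1−μ)/9 ≥ (1−μ)/54.

*The advantage survives.* Put G = Ṽ_λ(A) − (2/k)|B| + 3ξn and z = λ − 26/27 ≥ 1/27. Swaps only increase G. At a local optimum, (4) gives Λ ≤ 2G/z. As a function of λ, the derivative Λ is Lipschitz with constant n²/σ′ = O_ε(n). So one step in λ leaves a value of at least G(1 − 2/(nz)) − O_ε(1/n).

Since G = O(n), the quantity G/z² drops by only O_ε(1/n) per step. There are 11n steps, during which z shrinks by a factor of 298. By (3), the final G is at least 0.039|B|/298² − O_ε(1). As 0.039/298² > 4·10⁻⁷, the lemma follows. ∎

**6.4 Algorithm.**

> **Algorithm 2**
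> 1. Apply Lemma 2.4. Run the local search of Section 6.2, with final prices y, and complete its matching by Lemma 4.3(a).
> 2. Let 𝓕₃ be the feasible triples of items with price above 0.4. Let 𝓕₄ be the feasible quadruples of the other items. Color each set by its pattern.
> 3. For every guess of the numbers b_τ of critical bins of each pattern, apply Lemma 6.3 to 𝓕₃ and to 𝓕₄. Pack the uncovered items by Lemma 4.1.
> 4. Return the best packing found.

*Proof of Theorem 1.1.* There are n^(O_ε(1)) guesses, and each gives a valid packing in polynomial time.

If m₀ ≥ 10⁻⁷m, then by Lemma 6.2 step 1 uses at most (7/6 − 10⁻¹¹ + O(ε))m + O_ε(1) bins.

Otherwise consider the correct guess. Let m_k be the number of critical bins of size k, and let A_k be the matching found in 𝓕_k. The matchings A₃ and A₄ cover disjoint sets of items. By the quotas, each chosen set can be paired with its own critical bin of the same pattern.

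The uncovered items U therefore have the same class counts as the unpaired optimal bins. By Lemma 4.2, every y′ ∈ Y satisfies

y′(U) ≤ (3/2)(m₃ − |A₃|) + (4/3)(m₄ − |A₄|) + 2m₀.

By Lemmas 4.1 and 6.3, up to an error of O(εm) + O_ε(1), step 3 uses at most

(3/2)m₃ − |A₃|/2 + (4/3)m₄ − |A₄|/3 + 2m₀ ≤ (7/6 − (4/3)·10⁻⁷)(m − m₀) + 2m₀

bins. This is at most (7/6 − 10⁻⁸)m. Taking ε to be a small enough absolute constant completes the proof. ∎

## 7 A Lower Bound on the Running Time

We use the encoding of numbers as vectors due to Kulik and Shachnai [13]. To obtain an asymptotic gap, we hide the unknown solution among many solutions that we plant ourselves.

*Proof of Theorem 1.4.* Choose γ ∈ (0,1) so that β = k − (k−1)ρ(1 + kγ) is positive. View the residues as integers in [0,M), and proceed as follows.

1. Choose p = ⌊(1−γ)N⌋ disjoint random tuples of positions, each with one position per list. In each tuple, overwrite the last entry by the negated integer sum of the others.
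2. From every other entry of the last list subtract jM, for an independent uniform j ∈ {0,…,k−1}.
3. Turn each integer z into the item (1/k + z/(k²M), 1/k − z/(k²M)).
4. Run the packing algorithm. Output any bin that is a solution of the original instance.

The instance is polynomially bounded. No k + 1 items fit in a bin, and k items fit exactly when their integers sum to zero.

First suppose that the input is drawn from the planted distribution, in which a uniformly random tuple of positions is conditioned to sum to zero. With probability at least γ^k/k, this hidden tuple avoids our p tuples and has integer sum zero after step 2. Condition on this event. The hidden tuple and our p tuples are then exchangeable.

We have Opt ≤ p + 1 + k(N − p − 1) ≤ (1 + kγ)N. A packing into u bins has at least kN − (k−1)u bins with k items. So with probability at least 1/2, the algorithm returns at least βN − o(N) such bins.

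Any k items that do not form one of the p + 1 tuples have independent uniform residues. The expected number of such feasible sets is therefore at most (kN)^k/M = O(1). By exchangeability, the hidden tuple is a bin with probability at least β/2 − o(1). Hence the reduction succeeds with probability π = Ω(1) on the planted distribution.

Now let S be the number of solutions of a uniform instance, and let ν = E[S] = Θ(1). The planted distribution has density S/ν with respect to the uniform one. Pairwise independence gives E[S²] ≤ ν + ν². By the Cauchy–Schwarz inequality, the success probability on uniform inputs is at least π²/(1 + 1/ν) = Ω(1). ∎

The conjecture in [9] concerns one list of integers from a symmetric interval, and that version reduces to ours. Split the list into k parts, reduce modulo the number of integers in the interval, and add random shifts with sum zero to the parts. After the shifts are undone, the tuple found is uniform among zero-sum tuples of residues. It therefore sums to zero over the integers with constant probability.

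## 8 Conclusion

We did not optimize the margin in Theorem 1.1. The calculation of Section 3 with α = 3/(k+1) suggests 17/15 as a target, but reaching it would need a much less lossy treatment of quotas. It is also open whether 7/6 + ε can be reached in near-cubic time. By Theorem 1.4, that exponent would be optimal under the average-case 6-SUM conjecture.

## References

[1] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[2] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM 42, 1995.

[3] N. Bansal, A. Caprara, M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. SIAM J. Comput. 39, 2009.

[4] N. Bansal, M. Eliáš, A. Khan. Improved approximation for vector bin packing. SODA 2016.

[5] M. Bayati, D. Shah, M. Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. IEEE Trans. Inf. Theory 54, 2008.

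[6] K. Bringmann, A. Kulik, K. Węgrzycki. Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with k-SUM in 2D. arXiv:2608.27600.

[7] T. M. Chan, R. Itakura, Z. Ma, Y. Yu. 3SUM made simpler (without matrix multiplication), k-SUM hypothesis refuted for odd k, and real 3SUM/APSP derandomized. arXiv:2610.42012.

[8] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. FOCS 2013; arXiv:1304.1424.

[9] I. Dinur, N. Keller, O. Klein. Fine-grained cryptanalysis: tight conditional bounds for dense k-SUM and k-XOR. arXiv:2111.00486.

[10] W. Fernandez de la Vega, G. Lueker. Bin packing can be solved within 1 + ε in linear time. Combinatorica 1, 1981.

[11] C. Hurkens, A. Schrijver. On the size of systems of sets every t of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. SIAM J. Discrete Math. 2, 1989.

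[12] A. Kulik, M. Mnich, H. Shachnai. Improved approximations for vector bin packing via iterative randomized rounding. FOCS 2023; arXiv:2205.12828.

[13] A. Kulik, H. Shachnai. There is no EPTAS for two-dimensional knapsack. Inf. Process. Lett. 110, 2010.

[14] A. McGregor. Finding graph matchings in data streams. APPROX 2005.

[15] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. 22, 1993.

[16] Yu. Nesterov. Smooth minimization of non-smooth functions. Math. Program. 103, 2005.

[17] A. Ray. There is no APTAS for 2-dimensional vector bin packing: revisited. Inf. Process. Lett. 183, 2024.

[18] V. Vassilevska Williams, R. Williams. Finding, minimizing, and counting weighted subgraphs. SIAM J. Comput. 42, 2013.

[19] C. Wang, D. Yu, W. Yu. A (3/2 + ε)-approximation for weighted 3-set packing. arXiv:2611.28541.

[20] 3SUM in O(n^1.921) time via selected-entries subset convolution. arXiv:2612.10907.
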